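# The Price of Day-Ahead Reservoir Targets in Multi-Market Hydro Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The planner-trader decomposition of Schindler, Rujeerapaiboon, Kuhn and Wiesemann makes hydropower bidding tractable by fixing each day's reservoir targets before that day's reserve calls are known. We determine what this restriction costs and how elaborate a decision rule must be to do better. We assume deterministic prices and inflows, independent and identically distributed calls, and almost sure constraints. Without pumps, the worst-case ratio of the unrestricted to the restricted revenue is exactly $(1-(1-\theta)^D)/\theta$, where $D$ is the number of days and $\theta$ is the smallest expected utilization of a market commitment. With one pump, the ratio is unbounded. Our main result shows that decision rules of moderate size cannot improve the pump-free guarantee of a fraction $\theta$ of the optimum. For large $D$ and at least a constant times $\log D$ bidding periods per day, we construct a time-invariant cascade of two reservoirs on which polynomial targets of degree $o(\sqrt D)$ earn essentially only this fraction. For suitable prices, the same holds for linear combinations of $2^{o(\sqrt D)}$ arbitrary features that are fixed before the prices. On these instances, the threshold $\sqrt D$ is sharp for the number of days whose calls a rule must combine.

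## 1. Introduction

A hydropower producer who sells reserve capacity must hold enough water to honor every possible activation. Much of this water is never called and can back another bid on the following day. A scheduling model that anticipates this reuse has to let the reservoir levels respond to a long history of random activations.

Schindler et al. (2021) avoid this difficulty through an information restriction. A planner fixes the end-of-day reservoir levels one day ahead, and a trader bids subject to these targets. They prove that the trader's multistage problem then collapses to a linear program. They also observe that the restriction is likely to lose revenue, but they do not bound the loss.

There is a natural way to try to improve their method. The planner already uses decision rules in prices and inflows, so one could drop the restriction and add features of the reserve calls. We show that, in the worst case, this brings essentially nothing until the rules become very large.

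Our contributions are the following.

*(i)* We compute the exact price of the information restriction. For every cascade without pumps, day-ahead targets earn at least the fraction $\theta/(1-(1-\theta)^D)\ge\theta$ of the optimal revenue, and a single reservoir attains this bound. With a pump, no positive fraction is guaranteed.

*(ii)* For large $D$ and $\Omega(\log D)$ periods per day, we construct a two-reservoir cascade on which decision rules earn at most the fraction $\theta+\varepsilon$. This holds for sums of arbitrary functions that each combine the calls of at most $\sqrt{\varepsilon D}/14$ days. For suitable prices, it also holds for the span of any $2^{\sqrt{\varepsilon D}/14}$ features fixed before the prices. A variant of the result survives daily re-optimization.

*(iii)* On the same instances, we construct near-optimal rules that combine $O(\sqrt{D/\varepsilon})$ days. The threshold in *(ii)* is therefore of the right order.

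We assume throughout that prices and inflows are deterministic and that the calls are independent and identically distributed. This isolates the information restriction, because the affine rules and the sampling of Schindler et al. then lose nothing. Our examples are instances of their bidding model, but we claim the guarantee in *(i)* only for deterministic data. As in their model, all constraints hold almost surely. The bounds in *(ii)* need no complexity assumption, and they concern decision rules only. They do not cover general algorithms, or rules that are occasionally infeasible and are repaired online.

Affine decision rules (Ben-Tal et al. 2004) have been extended to polynomials (Bampou and Kuhn 2011, Bertsimas et al. 2011), to nonlinear liftings (Georghiou et al. 2015) and to sums of functions of a few consecutive observations (Guigues et al. 2020). Bodur and Luedtke (2022) impose rules with general basis functions on the state variables alone. Our lower bounds hold in this last and most permissive setting.

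Bertsimas and Goyal (2012) show that affine rules can lose a factor of almost $\sqrt m$ in two-stage robust problems with $m$ constraints. The closest precedent known to us is due to El Housni and Goyal (2018). For two-stage robust problems, they show that policies with polynomially many static pieces need not do significantly better than a single static policy. We obtain a conclusion of this kind in a multistage model, for arbitrary features with signed coefficients and with an exact limiting ratio. Contribution *(i)* is an adaptivity gap in the sense of Dean et al. (2008).

Our main technique comes from complexity theory. Nisan and Szegedy (1994) use symmetrization and Markov's polynomial inequality to show that approximating the OR of $D$ bits requires degree $\Omega(\sqrt D)$. Razborov (2003) transfers such bounds to matrices of small trace norm in his analysis of set disjointness. The proof of Proposition 3 adapts both ideas. What is new is that a simple hydropower system forces this structure on its reservoir levels.

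Section 2 states the model, and Section 3 prices the information restriction. Section 4 treats decision rules, and Section 5 gives an example with a one-year horizon. All proofs are in the appendix.

**Notation.** We write $\mathbf 1$ for the vector of ones and $|\sigma|$ for the number of ones in a binary vector $\sigma$. Relations between random variables hold almost surely.

## 2. Bidding Model

We recall the model of Schindler et al. (2021). There are $D$ days of $H$ periods each, which we call hours, and $T=DH$. As in their model, $H$ may be any positive integer. The reservoirs form an acyclic network with incidence matrix $M$ that drains into a river.

In hour $t$, the producer chooses turbine flows $g_t$, pump flows $p_t$ and spills $z_t$. Given the initial levels $w_0$ and the inflows $\phi_t$, these satisfy
$$
\begin{gathered}
w_t=w_{t-1}+\phi_t+M(g_t-p_t+z_t),\qquad \underline w_t\le w_t\le\overline w_t,\\
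0\le g_t\le\overline g_t,\qquad 0\le p_t\le\overline p_t,\qquad z_t\ge0 .
\end{gathered}\tag{1}
$$
We assume that (1) is feasible. A cascade is *pump-free* if $\overline p_t=0$ for all $t$. The *targets* are the end-of-day reservoir levels, excluding the river.

The producer places a spot bid $s_t$ and reserve bids $u_t,v_t\ge0$, and must deliver
$$
s_t+\kappa^{\rm u}_t\rho^{\rm u}_tu_t-\kappa^{\rm v}_t\rho^{\rm v}_tv_t=\eta_t^\top g_t-\zeta_t^\top p_t ,
$$
where $\eta_t$ and $\zeta_t$ convert flows into energy. The *call* of hour $t$ consists of the allocations $\kappa_t^{\rm u},\kappa_t^{\rm v}\in\{0,1\}$ and the activations $\rho^{\rm u}_t\in[0,\overline\rho^{\rm u}]$ and $\rho^{\rm v}_t\in[0,\overline\rho^{\rm v}]$. Bids may depend on the calls of earlier days. Flows may also depend on the current day's allocations and on the activations up to the current hour. The producer maximizes the expected revenue.

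It is convenient to express the bids as three *products* $b_t$ with *utilizations* $x_t$:
$$
b_t=\big(s_t-\overline\rho^{\rm v}v_t,\ \overline\rho^{\rm u}u_t,\ \overline\rho^{\rm v}v_t\big),\qquad
x_t=\Big(1,\ \frac{\kappa^{\rm u}_t\rho^{\rm u}_t}{\overline\rho^{\rm u}},\ 1-\frac{\kappa^{\rm v}_t\rho^{\rm v}_t}{\overline\rho^{\rm v}}\Big).
$$
The products are firm energy, upward reserve and curtailable energy. The required delivery is $x_t^\top b_t$. The expected revenue in hour $t$ is $\mathbb E[c_t^\top b_t]$ for a deterministic vector $c_t$, and every $c_t\in\mathbb R^3$ arises from suitable spot and capacity prices.

**Assumption 1.** *The calls are independent and identically distributed across hours, and all other data are deterministic. The support of $x_t$ contains $(1,1,1)$ and $(1,0,0)$.*

The support condition says that full upward and full downward activation are possible, as Schindler et al. also assume. Let $y_t$ be a component of $x_t$ with the smallest mean, and set
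$$\theta=\mathbb E[y_t]\in(0,1).$$
We call the corresponding product *the reserve product*.

We compare two approximations. The first is that of Schindler et al.

**Approximation 1 (Day-ahead targets).** *The targets of each day depend only on the calls of earlier days.*

**Approximation 2 (Targets with features).** *Every target belongs to a prescribed linear space $\Phi$ of measurable functions of the calls.*

Approximation 2 replaces Approximation 1, so a target may now respond to the calls of its own day. Bids and hourly flows remain fully adaptive. A feasible policy that obeys Approximation 2 is a *$\Phi$-policy*. We denote by $V$, $V^{\rm r}$ and $V_\Phi$ the optimal values without approximation, under Approximation 1 and under Approximation 2, respectively.

The next proposition restates, for deterministic data, the reduction of Schindler et al. (2021, Theorems 1 and 2).

**Proposition 1.** *The values $V$, $V^{\rm r}$ and $V_\Phi$ are unchanged if the delivery and sign constraints are replaced with*
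$$
x_t^\top b_t\le\eta_t^\top g_t-\zeta_t^\top p_t,\qquad b_t\ge(-\zeta_t^\top\overline p_t,\,0,\,0).\tag{2}
$$
*Moreover, $V^{\rm r}$ is the value of the linear program that maximizes $\sum_tc_t^\top b_t$ over deterministic decisions subject to (1) and (2) with $x_t=\mathbf 1$.*

## 3. Price of the Information Restriction

The linear program accounts for every bid as if it were fully called. An unrestricted producer can offer the uncalled water again. Without pumps, no topology or price pattern yields a larger advantage than offering the same stock on every day.

**Theorem 1.** *Under Assumption 1, every pump-free cascade satisfies*
$$
V^{\rm r}\le V\le\gamma\,V^{\rm r},\qquad \gamma=\frac{1-(1-\theta)^D}{\theta}.
$$
*For every $D$, $H$ and call distribution, there is an instance with one reservoir for which $V^{\rm r}=1$ and $V=\gamma$.*

The rolling horizon scheme of Schindler et al. does not avoid this loss. In the instance that attains the bound, raise the last day's price from $1$ to $1+\varepsilon$, and let any later prices vanish. Each re-solved planning problem then keeps all water until day $D$. The trader must meet these targets under full activation and hence cannot bid earlier. The scheme earns at most $1+\varepsilon$, whereas $V\ge\gamma$.

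With pumps, water has a purchase price that may be recovered only through repeated offers.

**Proposition 2.** *For every $H$ and every call distribution satisfying Assumption 1, there is a three-day instance with two reservoirs and one pump for which $V^{\rm r}=0$ and $V\ge1-\theta$.*

## 4. Limits of Decision Rules for the Planner's Problem

By Theorem 1 and Proposition 1, constant targets earn at least $\theta V$ on every pump-free cascade. We now ask which spaces $\Phi$ guarantee more over long horizons.

We measure the complexity of a rule in two ways.

- The space $\Phi_k$ of rules of *order* $k$ consists of all finite sums of bounded functions that each depend on the calls of at most $k$ days. It contains all polynomials of degree $k$ and all rules that remember $k$ days. The functions may be tailored to the entire instance.
- A space of *dimension* at most $K$ is the span of $K$ arbitrary features. Each feature may depend on all calls and may be tailored to the cascade and the call distribution, but the space is fixed before the prices. Some such condition is necessary, since otherwise the targets of an optimal policy could serve as features.

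Our instances consist of two reservoirs in series.

- The *upper reservoir* has capacity $S>0$, starts full and receives no inflow. It spills into the lower reservoir.
- The *lower reservoir* has capacity $B$ and receives the inflow $\phi$ in every hour. It drains into the river through a turbine of unit capacity and unit efficiency.

There are no pumps, and all lower bounds are zero. The reserve product pays $\sigma_t\in\{0,1\}$ in hour $t$, and the other products pay nothing. We write $V(\sigma)$ and $V_\Phi(\sigma)$ to show the dependence on the prices.

The upper reservoir acts as insurance. If the inflow covers the calls on almost every day, one day's supply upstream can back full bids throughout the horizon. The upper target must then drop sharply on a day of heavy calls, whichever day that is, and yet stay in $[0,S]$ however many such days occur. A simple rule cannot do both.

**Proposition 3.** *Under Assumption 1, the two-reservoir cascade satisfies the following bounds for any initial level of the lower reservoir.*

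*(i) For every $k\ge0$ and $\sigma\in\{0,1\}^T$,*
$$V_{\Phi_k}(\sigma)\le D(B+H\phi)+S(k+1)^2 .$$

*(ii) Let $D\ge2$, $\alpha\in(0,1)$, $q=\mathbb P[y_t\ge1-\alpha]$ and $\nu=q/4$. If the $\sigma_t$ are drawn independently with mean $\nu$, then every fixed space $\Phi$ of dimension at most $K\ge1$ satisfies*
$$(1-\alpha)\,\mathbb E_\sigma[V_\Phi(\sigma)]\le D(B+H\phi)+3S\big\lceil\log_2(D\sqrt K)\big\rceil^2 .$$

The random draw in *(ii)* only selects the instance. The producer knows $\sigma$ from the start and optimizes the rule's coefficients for it.

In effect, a rule of order $k$ can pledge the upstream water at most $(k+1)^2$ times, whereas an unrestricted policy can pledge it on almost all $D$ days. This leads to our main theorem.

**Theorem 2.** *Fix a call distribution satisfying Assumption 1 and $\varepsilon\in(0,1)$. There are constants $D_0$ and $C_0$ such that, for all $D\ge D_0$ and $H\ge C_0\ln D$, some two-reservoir cascade and some non-empty set $\Sigma\subseteq\{0,1\}^T$ have the following properties.*

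*(i) If $k\le\sqrt{\varepsilon D}/14$, then $V_{\Phi_k}(\sigma)\le(\theta+\varepsilon)V(\sigma)$ for every $\sigma\in\Sigma$.*

*(ii) If $\dim\Phi\le2^{\sqrt{\varepsilon D}/14}$, then $V_\Phi(\sigma)\le(\theta+\varepsilon)V(\sigma)$ for some $\sigma\in\Sigma$.*

*Here $V(\sigma)>0$ for all $\sigma\in\Sigma$.*

Since $V^{\rm r}\ge\theta V$, these rules improve on day-ahead targets by a factor of at most $1+\varepsilon/\theta$. On the same instances, a constant multiple of the order recovers almost everything.

**Theorem 3.** *The cascade and the set $\Sigma$ of Theorem 2 also have the following property. For $k=\lfloor9\sqrt{D/\varepsilon}\rfloor$, there is a subspace $\Phi\subseteq\Phi_k$ of dimension at most $(1+D2^H)^k$ such that $V_\Phi(\sigma)\ge(1-\varepsilon)V(\sigma)$ for every $\sigma\in\Sigma$.*

For fixed $\varepsilon$, the revenue thus rises from about $\theta V$ to about $V$ at order $\Theta(\sqrt D)$. If $H=\Theta(\log D)$, the required number of features lies between $2^{\Omega(\sqrt D)}$ and $2^{O(\sqrt D\log D)}$. We do not know whether other cascades require larger rules.

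A rule that undervalues the upstream water may also sell it, and later re-optimization cannot undo the sale.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is $\varepsilon'\in(0,1)$ with the following property. Take the cascade of Theorem 2 for $\varepsilon'$, and let $\Phi$ be a space as in part (i) or (ii) of that theorem that contains the constants. Then there are deterministic prices for which a feasible policy earns at most $(\theta+\varepsilon)V$ whenever its first-day bids are those of a $\Phi$-policy that earns at least $(1-\varepsilon')V_\Phi$.*

## 5. Example: One Year of Hourly Bids

Theorem 2 is asymptotic, but Proposition 3 is already restrictive at realistic sizes. Let $D=364$ and $H=24$. Take any call distribution with $\theta=1\%$, which is the activation frequency used in the appendix of Schindler et al. (2021). Set $S=48$, $B=3$, $\phi=1/24$ and $\sigma=\mathbf 1$, and let the lower reservoir start full.

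**Proposition 4.** *This instance satisfies $V\ge7{,}700$, $V^{\rm r}\le415$ and $V_{\Phi_k}\le1{,}456+48(k+1)^2$.*

| Targets | Revenue at most | Share of $V$ at most |
|---|---|---|
| Day-ahead | 415 | 6% |
| Order 1 (includes affine rules) | 1,648 | 22% |
| Order 2 (includes quadratic rules) | 1,888 | 25% |
| Order 3 (includes cubic rules) | 2,224 | 29% |

A rule that earns 90% of the optimum must have order at least $10$.

## Appendix. Proofs and Auxiliary Results

We use two classical inequalities.

- **Markov's polynomial inequality** (see Cheney 1966). If a real polynomial $G$ of degree at most $n$ maps $[0,1]$ into an interval of length $r$, then $|G'(0)|\le rn^2$.
- **Hoeffding's inequality** (1963). A sum of at most $H$ independent $[0,1]$-valued variables exceeds its mean by more than $a>0$ with probability at most $e^{-2a^2/H}$. The same bound holds for the lower tail.

For $\alpha\in(0,1)$, let $\mathbb Q_d$ denote $\mathbb P$ conditioned on the event that $x_t\ge(1-\alpha)\mathbf 1$ in every hour of day $d$. This event has positive probability by Assumption 1. Hence all almost sure constraints also hold under $\mathbb Q_d$. The calls of the other days keep their distribution.

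**Proof of Proposition 1.** The bid $b_t$ is independent of $x_t$, and $(1,0,0)$ lies in the support of $x_t$. The delivery constraint therefore implies $b_{t,1}\ge-\zeta_t^\top\overline p_t$, and thus (2).

Conversely, (2) places $x_t^\top b_t$ between the net outputs of $(0,\overline p_t)$ and $(g_t,p_t)$. Move $(g_t,p_t)$ along the segment towards $(0,\overline p_t)$ until the output equals $x_t^\top b_t$, and increase $z_t$ so that $g_t-p_t+z_t$ stays fixed. This preserves all bids and levels, as well as non-anticipativity.

Every solution of the linear program is a feasible policy with constant targets, because $x_t^\top b_t\le\mathbf 1^\top b_t$. Now take any policy that obeys Approximation 1, and average the decisions of each day $d$ under $\mathbb Q_d$. The day's bids, initial levels and targets depend only on earlier days, so their means under $\mathbb Q_d$ and $\mathbb P$ agree. The averaged days therefore fit together and satisfy (1). After the last two components of each bid are multiplied by $1-\alpha$, they also satisfy (2) with $x_t=\mathbf 1$. Letting $\alpha\downarrow0$ proves the claim. ∎

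**Proof of Theorem 1.** Clearly $V^{\rm r}\le V$. Take any feasible policy, and let $r_d$ be its expected revenue on day $d$. Since there are no pumps, $b_t\ge0$.

Fix a day $j$, and average all flows and levels under $\mathbb Q_j$. The averages satisfy (1). For an hour $t$ before day $j$, the independence of $x_t$ and $b_t$ gives
$$
\mathbb E_{\mathbb Q_j}[\eta_t^\top g_t]\ge\mathbb E[x_t]^\top\mathbb E[b_t]\ge\theta\,\mathbf 1^\top\mathbb E[b_t].
$$
For an hour of day $j$, the left side is at least $(1-\alpha)\mathbf 1^\top\mathbb E[b_t]$. We thus obtain a solution of the linear program by bidding $\theta\,\mathbb E[b_t]$ before day $j$, $(1-\alpha)\mathbb E[b_t]$ on day $j$ and nothing afterwards. Letting $\alpha\downarrow0$ yields
$$
V^{\rm r}\ge r_j+\theta\sum_{d<j}r_d\qquad(j=1,\dots,D).
$$
Multiply the $j$-th inequality by $(1-\theta)^{D-j}$ and sum. The left side becomes $\gamma V^{\rm r}$. The coefficient of $r_d$ on the right is
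$$
(1-\theta)^{D-d}+\theta\sum_{j>d}(1-\theta)^{D-j}=1 .
$$
Hence $V\le\gamma V^{\rm r}$.

For tightness, take one reservoir with one unit of water, no inflow and a turbine of unit capacity and efficiency. The reserve product pays $1$ in the first hour of each day, and all other prices vanish. Proposition 1 gives $V^{\rm r}=1$. The policy that offers the entire remaining stock every day earns $(1-\theta)^{d-1}$ in expectation on day $d$. Thus $V\ge\gamma$. ∎

**Proof of Proposition 2.** Take two reservoirs of unit capacity without inflows, the upper one empty and the lower one full. The arc between them has $\eta=1$ and $\zeta=2$, and there are no other machines. The pump has unit capacity in hour $1$, when firm energy has price $1/2$. The turbine has unit capacity in the first hours of days $2$ and $3$, when the reserve product pays $1$. All other machine capacities and product prices vanish.

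In the linear program, pumping $p$ units costs at least $p$ and supports bids worth at most $p$. Hence $V^{\rm r}=0$. An unrestricted policy pumps one unit, offers it on day $2$ and offers the remainder on day $3$. It earns $-1+1+(1-\theta)$. ∎

**Proof of Proposition 3.** Let $\alpha$, $q$ and $\nu$ be as in *(ii)*, and note that $0<q<1$ by Assumption 1. In case *(i)*, fix $\sigma$ and a $\Phi_k$-policy, and take expectations over the calls. In case *(ii)*, choose a $\Phi$-policy for each $\sigma$, and take expectations over the calls and the independent vector $\sigma$. Steps 1–3 apply to both cases.

Let $S\ell_d$ be the amount released from the upper reservoir on day $d$. Then
$$\ell_d\ge0,\qquad\sum_d\ell_d\le1.\tag{3}$$
For each $\sigma$ and $d\ge2$, the function $S\ell_d$ is a difference of two targets. For $d=1$, it is a constant minus a target.

*Step 1: A density for heavy days.* Define
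$$
\chi_t=\frac{\sigma_t-\nu}{\sqrt{\nu(1-\nu)}},\qquad
\psi_t=\frac{1\{y_t\ge1-\alpha\}-q}{\sqrt{q(1-q)}},\qquad
\lambda=\sqrt{\frac{\nu(1-q)}{q(1-\nu)}}\le\frac12 .
$$
If $\sigma_t=1$, then $1+\lambda\chi_t\psi_t=1\{y_t\ge1-\alpha\}/q$. If $\sigma_t=0$, then $1+\lambda\chi_t\psi_t\ge1-\lambda^2>0$. Set
$$L_d=\prod_{t\text{ in day }d}(1+\lambda\chi_t\psi_t).$$
Given $\sigma$, the variables $L_d$ are independent and non-negative, and they have mean one. Moreover, $L_d>0$ only if $y_t\ge1-\alpha$ in every hour of day $d$ with $\sigma_t=1$.

*Step 2: A bound on the revenue.* Let $R_d$ be the sum of the bids for the reserve product over the hours of day $d$ with $\sigma_t=1$. The turbine can use at most $B+H\phi+S\ell_d$ units of water on that day. On the event $L_d>0$, we therefore have
$$(1-\alpha)R_d\le B+H\phi+S\ell_d .$$
Since $R_d$ depends only on $\sigma$ and earlier calls, $\mathbb E[R_dL_d]=\mathbb E[R_d]$. Multiplying by $L_d$, taking expectations and summing gives
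$$
(1-\alpha)\sum_d\mathbb E[R_d]\le D(B+H\phi)+S\sum_d\mathbb E[\ell_dL_d].\tag{4}
$$

*Step 3: A univariate polynomial.* We now let each day be heavy with probability $\tau$. Define
$$
h(\tau)=\sum_d\mathbb E\Big[\ell_dL_d\prod_{d'\ne d}\big(1+\tau(L_{d'}-1)\big)\Big]=\sum_{j\ge0}h_j\tau^j .
$$
The last sum in (4) equals $h_0$. For $\tau\in[0,1]$, we have $0\le\tau L_d\le1+\tau(L_d-1)$. Together with (3), this implies
$$
0\le\tau h(\tau)\le\mathbb E\Big[\prod_d\big(1+\tau(L_d-1)\big)\Big]=1.\tag{5}
$$
For a set $I$ of hours, write $\chi_I=\prod_{t\in I}\chi_t$ and $\psi_I=\prod_{t\in I}\psi_t$. Let $\mathcal I(d,j)$ be the family of sets of hours that meet exactly $j$ days other than $d$. Expanding the products shows that
$$
h_j=\sum_d\ \sum_{I\in\mathcal I(d,j)}\lambda^{|I|}\,\mathbb E[\ell_d\chi_I\psi_I].\tag{6}
$$

*Step 4: Rules of order $k$.* If $I$ meets more than $k$ days, then $\psi_I$ is orthogonal to every function of at most $k$ days. Indeed, one of its factors has mean zero and is independent of that function and of the other factors. As $\ell_d\in\Phi_k$, equation (6) gives $h_j=0$ for $j>k$.

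Thus $\tau h(\tau)$ has degree at most $k+1$. By (5) and Markov's polynomial inequality, $h_0\le(k+1)^2$. Substituting into (4) and letting $\alpha\downarrow0$ proves *(i)*.

*Step 5: Rules with $K$ features.* Targets are bounded, so we may replace $\Phi$ with its subspace of square-integrable functions. Let $(f_i)$ be an orthonormal basis of this subspace. Put $\tilde\ell_1=\ell_1-1$ and $\tilde\ell_d=\ell_d$ for $d\ge2$. Then $|\tilde\ell_d|\le1$, and $\tilde\ell_d\in\Phi$ for each $\sigma$. For fixed $d$, we can thus write
$$\tilde\ell_d=\sum_iA_i(\sigma)f_i,\qquad\sum_i\mathbb E[A_i^2]=\mathbb E[\tilde\ell_d^{\,2}]\le1 .$$
The families $(\chi_I)$ and $(\psi_I)$ are both orthonormal. The inequalities of Cauchy–Schwarz and Bessel give
$$
\sum_I\big|\mathbb E[\tilde\ell_d\chi_I\psi_I]\big|
\le\sum_i\sum_I\big|\mathbb E[A_i\chi_I]\big|\,\big|\mathbb E[f_i\psi_I]\big|
\le\sum_i\mathbb E[A_i^2]^{1/2}\le\sqrt K .
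$$
For $I\neq\emptyset$, replacing $\tilde\ell_d$ with $\ell_d$ does not change the expectation on the left.

Let $n=\lceil\log_2(D\sqrt K)\rceil\ge1$. For fixed $d$, the families $\mathcal I(d,j)$ are disjoint, and their members have at least $j$ elements. By (6),
$$\sum_{j\ge n}|h_j|\le D\sqrt K\,2^{-n}\le1 .$$
In view of (5), the polynomial $G(\tau)=\tau\sum_{j<n}h_j\tau^j$ maps $[0,1]$ into $[-1,2]$. Its degree is at most $n$, so $h_0=G'(0)\le3n^2$. Substituting into (4) proves *(ii)*. ∎

### The instances of Theorems 2 and 3

Set $\alpha=\varepsilon/20$, take $\nu$ as in Proposition 3, and define
$$
a=\alpha\nu H,\qquad S=2\nu H,\qquad B=4a,\qquad\phi=(\theta+2\alpha)\nu,\qquad N=\nu T .
$$
The lower reservoir starts at level $2a$. Note that $B+H\phi=(\theta+6\alpha)\nu H$.

An *interval* is a set of consecutive hours within one day. Let $\Sigma$ consist of the price vectors with
$$\Big|\sum_{t\in J}\sigma_t-\nu|J|\Big|\le a\quad\text{for every interval }J .$$
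A daily profile of turbine flows $e_t\in[0,1]$ is *light* if
$$\sum_{t\in J}e_t\le\theta\nu|J|+2a\quad\text{for every interval }J\text{ of that day}.$$
A day is *calm* if its profile $(\sigma_ty_t)$ is light.

Let $C_0=(\alpha\nu)^{-2}$. By Hoeffding's inequality and a union bound, a price vector drawn as in Proposition 3 lies outside $\Sigma$ with probability at most $2DH^2e^{-2H/C_0}$. For fixed $\sigma\in\Sigma$, the mean of $\sum_{t\in J}\sigma_ty_t$ is at most $\theta\nu|J|+a$. The same expression therefore bounds the probability that some day is not calm.

The function $H^2e^{-2H/C_0}$ decreases for $H\ge C_0$. For $D\ge3$ and $H\ge C_0\ln D$, the expression is thus at most $2(C_0\ln D)^2/D$. If $D_0$ is large enough, we obtain
$$
\mathbb P[\sigma\in\Sigma]\ge1-\alpha,\qquad\mathbb P[\text{all days are calm}]\ge1-\alpha\quad\text{for each }\sigma\in\Sigma.\tag{7}
$$

**Lemma 1.** *Suppose that the lower reservoir starts a day at level $2a$. There is a non-anticipative way to serve any profile $e_t\in[0,1]$ and end the day at level $2a$ while drawing at most $\sum_te_t$ from the upper reservoir. If the profile is light, nothing is drawn.*

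**Proof.** In each hour, spill only the overflow, and draw from the upper reservoir only what keeps the level non-negative. In the last hour, also spill or draw what is needed to reach $2a$.

Consider the last time before this final adjustment at which the level is at least $2a$. Until then, each hourly draw is at most $e_t$. Afterwards nothing overflows, so the remaining draws, including the final one, total at most the remaining turbine flows. This proves the first claim.

Number the hours of the day $1,\dots,H$. Without draws, the level after hour $t$ is the minimum of the numbers
$$
2a+\sum_{i\le t}(\phi-e_i)\qquad\text{and}\qquad4a+\sum_{t'<i\le t}(\phi-e_i),\quad1\le t'\le t .
$$
Since $\phi=\theta\nu+2a/H$, a light profile makes the first number at least $2at/H$ and the others at least $2a$. The level thus stays non-negative and ends at or above $2a$. ∎

**Lemma 2.** *Let $\sigma\in\Sigma$, and let $F:\{0,\dots,D\}\to[0,1]$ be non-increasing with $F(0)=1$. Let $n_d$ count the days among $1,\dots,d$ that are not calm. Some feasible policy has the targets $SF(n_d)$ and $2a$ on each day $d$ and earns at least $(1-\alpha)(1-F(1))|\sigma|$.*

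**Proof.** On day $d$, bid $\beta_d\sigma_t$ for the reserve product, where
$$\beta_d=F(n_{d-1})-F(n_{d-1}+1)\in[0,1].$$
Serve the profile $\beta_d\sigma_ty_t$ as in Lemma 1. Its total is at most $\beta_d(1+\alpha)\nu H\le\beta_dS$, and the upper reservoir holds $SF(n_{d-1})\ge\beta_dS$.

On a calm day, the profile is light and nothing is drawn. On any other day, spill further water from the upper reservoir to the river in the last hour, so that the total release is exactly $\beta_dS$. By that hour it is known whether the day is calm. In both cases, the upper level becomes $SF(n_d)$.

If all days are calm, then $\beta_d=1-F(1)$ for every $d$. The revenue bound now follows from (7). ∎

**Proof of Theorem 2.** Apply Lemma 2 with $F(j)=0$ for $j\ge1$. This gives
$$V(\sigma)\ge(1-\alpha)|\sigma|\ge(1-\alpha)^2N>0\qquad\text{for all }\sigma\in\Sigma.\tag{8}$$
Let $k\le\sqrt{\varepsilon D}/14$ and $K=\lfloor2^{\sqrt{\varepsilon D}/14}\rfloor$. For large $D_0$, both $(k+1)^2$ and $\lceil\log_2(D\sqrt K)\rceil^2$ are at most $\varepsilon D/120=\alpha D/6$. Both right sides in Proposition 3 are then at most $(\theta+7\alpha)N$.

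In case *(i)*, this bounds $V_{\Phi_k}(\sigma)$ for every $\sigma$. In case *(ii)*, note that $V_\Phi(\sigma)\ge0$ for every $\sigma$, because the producer may spill everything and bid nothing. By (7), some $\sigma\in\Sigma$ therefore satisfies
$$V_\Phi(\sigma)\le\frac{(\theta+7\alpha)N}{(1-\alpha)^2}.\tag{9}$$
Thus (9) holds in both cases. Dividing by (8) bounds the ratio by
$$
\frac{\theta+7\alpha}{(1-\alpha)^4}\le\frac{\theta+7\alpha}{1-4\alpha}\le\theta+14\alpha\le\theta+\varepsilon .\qquad∎
$$

**Proof of Theorem 3.** We construct $F$ from the classical Jackson kernel. Let $m=\lceil\sqrt{14D/\varepsilon}\,\rceil$, and define $Q$ on $[0,D]$ by
$$
Q(D\sin^2\omega)=\Big(\frac{\sin m\omega}{m\sin\omega}\Big)^4,\qquad0<\omega\le\pi/2,
$$
with $Q(0)=1$. Since $(\sin m\omega/\sin\omega)^2$ is a polynomial of degree $m-1$ in $\sin^2\omega$, the function $Q$ is a non-negative polynomial of degree $2m-2$.

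Clearly $Q(s)\le D^2/(m^4s^2)$. If $s=D\sin^2\omega\le D/m^2$, then $\omega\le\pi/(2m)$. In that case $\sin m\omega\ge(2/\pi)m\sin\omega$, and so $Q(s)\ge(2/\pi)^4\ge1/7$. The polynomial
$$F(s)=\int_s^DQ\ \Big/\int_0^DQ$$
therefore decreases from $1$ to $0$ on $[0,D]$ and satisfies
$$F(1)\le\frac{D^2/m^4}{D/(7m^2)}=\frac{7D}{m^2}\le\frac\varepsilon2 .$$
Its degree is $2m-1\le2\sqrt{14D/\varepsilon}+1\le9\sqrt{D/\varepsilon}$, and hence at most $k$.

The policy of Lemma 2 earns at least $(1-\alpha)(1-\varepsilon/2)|\sigma|\ge(1-\varepsilon)|\sigma|$. No bid can exceed the turbine capacity, so $V(\sigma)\le|\sigma|$.

For each day and each of the $2^H$ daily price patterns, consider the indicator that this day is not calm under this pattern. Let $\Phi$ be spanned by the products of at most $k$ of these $D2^H$ indicators, including the empty product. Then $\Phi\subseteq\Phi_k$ has the stated dimension bound, and it contains the targets $SF(n_d)$ and $2a$ for every $\sigma\in\Sigma$. ∎

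**Proof of Corollary 1.** Use the construction with $\alpha=\varepsilon'/20$. The proof of Theorem 2 ensures that $D\ge1/\alpha$ and supplies a vector $\sigma\in\Sigma$ satisfying (9). In addition, let firm energy pay $\Lambda=\sqrt\alpha\,D$ in every hour of day $1$. The bound (8) remains valid. All constants in the $O(\cdot)$ terms below are absolute.

A $\Phi$-policy that sells $Z$ units of firm energy on day $1$ remains feasible when these bids are dropped. By (9), it earns at most
$$\Lambda Z+(\theta+O(\alpha))N .$$
Moreover, $Z\le S+B+H\phi\le4\nu H$, so $\Lambda Z\le4\sqrt\alpha\,N$.

Now consider a policy that sells $S+H\phi\le H$ units evenly over day $1$. On later days, it bids $\theta\sigma_t$ for the reserve product. These bids always produce light profiles, so by Lemma 1 the policy can keep the constant targets $0$ and $2a$. It is thus a $\Phi$-policy, and it earns at least
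$$\Lambda(S+H\phi)+(\theta-2\alpha)N .$$

Comparing the two bounds shows that every $\Phi$-policy earning at least $(1-\varepsilon')V_\Phi$ sells
$$Z\ge S+H\phi-O(\alpha)N/\Lambda=S+H\phi-O(\sqrt\alpha)\,\nu H .$$
After this sale, the cascade holds at most $S+2a+H\phi-Z=O(\sqrt\alpha)\nu H$ units of water. The upper reservoir is never refilled. Since full activation is possible, the bids of any later day total at most $B+H\phi+O(\sqrt\alpha)\nu H$, whichever feasible policy is followed.

The revenue on day $1$ is at most $4\sqrt\alpha\,N+2\nu H$. The total revenue is therefore at most $(\theta+O(\sqrt\alpha))N$. By (8), the claim follows for sufficiently small $\varepsilon'$. ∎

**Proof of Proposition 4.** The bound on $V_{\Phi_k}$ is Proposition 3*(i)*. By Proposition 1, $V^{\rm r}$ is at most the total amount of water, which is $48+3+364=415$.

To bound $V$, bid $1$ in every hour of each day that begins with at least $24$ units in the upper reservoir, and bid nothing otherwise. Spill only overflow, and draw from the upper reservoir only to cover shortfalls. This policy is feasible. As the lower reservoir starts full, the draw in hour $t$ is at most $\max\{Y_t-3,0\}$, where
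$$Y_t=\max_{t'\le t}\sum_{i=t'}^t(y_i-1/24).$$
By convexity,
$$\mathbb E\big[e^{2.4(y_i-1/24)}\big]\le\big(1+0.01(e^{2.4}-1)\big)e^{-0.1}<1 .$$
The maximal inequality for non-negative supermartingales, applied backwards from hour $t$, gives $\mathbb P[Y_t>s]\le e^{-2.4s}$ for $s\ge0$.

The expected total draw is thus at most $8{,}736\,e^{-7.2}/2.4<2.72$, and the total draw exceeds $24$ with probability less than $0.114$. Otherwise the policy bids in all $8{,}736$ hours. Hence $V\ge0.886\cdot8{,}736>7{,}700$. ∎
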